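# How the power spectrum of exp(iS/τ) divides an atom of the gradient distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

As $\tau\to0$, the normalized power spectrum of $\exp(iS/\tau)$ converges weakly to the distribution of $S'$. This determines the limiting energy of every frequency bin, except for bins that end at an atom of the distribution. We settle the remaining case. Fourier inversion suggests that half of the atom falls on each side, but this is false. The limit points of the share that falls on the right form a closed subinterval of $[0,1]$, and such an interval occurs for some $S\in C^r$ if and only if it meets $[\frac12-\frac1{2r},\frac12+\frac1{2r}]$. For thrice differentiable $S$, the possible limits fill exactly $[\frac13,\frac23]$. For an atom at the minimum of $S'$, the share measures an information dimension. In every dimension, the limiting orientation histograms produced by the flat parts of $C^\infty$ functions are exactly the centrally symmetric laws.

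## 1. Introduction

The distribution of a derivative can be estimated without differentiating. Let $S$ be a real function on $\Omega=[0,1]$, let $s=S'$, and let $Y=s(X)$ with $X$ uniform on $\Omega$. The *wave function method* of Gurumoorthy, Rangarajan and Banerjee (2011) estimates the law of $Y$ by the power spectrum
$$P_\tau(u)=\frac1{2\pi\tau}\left|\int_0^1e^{i(S(x)-ux)/\tau}dx\right|^2 .$$
They prove that
$$\lim_{\tau\to0}\int_{u_0}^{u_0+\alpha}P_\tau(u)\,du=\Pr(u_0<Y<u_0+\alpha)\tag{1.1}$$
when $S$ is thrice differentiable, $S''\neq0$ almost everywhere, and the bin avoids the critical and boundary values of $s$. Under similar hypotheses, the result was extended to higher dimensions (Gurumoorthy, Rangarajan and Corring, 2012) and given an error bound for sampled data (Gurumoorthy and Rangarajan, 2014). In radio engineering the principle is known as Woodward's theorem (Blachman and McAlpine, 1969).

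The most general form comes from semiclassical analysis (Lions and Paul, 1993; Werner, 1995, Section 4.8). It says that $P_\tau$ converges weakly to the law of $Y$, with no condition on $S''$. Thus (1.1) holds whenever neither end of the bin is an atom of $Y$.

We determine how far (1.1) extends to the bins that remain. Suppose that $m=\Pr(Y=u_0)>0$, and define the *share*
$$\theta(\tau)=\frac1m\left(\int_{u_0}^\infty P_\tau(u)\,du-\Pr(Y>u_0)\right).$$
If $u_0+\alpha$ is not an atom, then
$$\int_{u_0}^{u_0+\alpha}P_\tau(u)\,du=\Pr(u_0<Y<u_0+\alpha)+m\,\theta(\tau)+o(1).$$
Weak convergence says only that the limit points of $\theta$ lie in $[0,1]$. Theorem 4.1 classifies them. In particular, a number $\theta_*$ equals $\lim_{\tau\to0}\theta(\tau)$ for some $S\in C^r$ if and only if
$$\left|\theta_*-\frac12\right|\le\frac1{2r}.\tag{1.2}$$

Three comments help to place this result.

- Inverting the characteristic function of $Y$ always assigns half of an atom to each side (Gil-Pelaez, 1951). So the wave function and characteristic function methods can converge to different answers, for $S$ of any finite smoothness.
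- The limit in (1.2) runs over *all* $\tau\to0$. Along subsequences there is no restriction, even for $S\in C^\infty$.
- A limiting share is an instance of an H-measure (Tartar, 1990; Gérard, 1991). That theory provides limits along subsequences. We know of no earlier work that determines which limits $\exp(iS/\tau)$ can have on the critical set of $S$.

### 1.1. Motivation from spectral line broadening

In the impact theory of Lindholm and Foley (see Foley, 1946), the phase of a radiating atom jumps at Poisson times. The mean spectral line is then a Cauchy curve, and it is displaced if the jumps have a preferred sign. Our examples borrow this mechanism. We also use the idea that one path of a Lévy process displays the law of its own small increments (Wschebor, 1995). What must be added is that the jumps can be hidden inside a $C^r$ function, and that no other $C^r$ function does better.

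## 2. Existence of limiting shares

For $r=k+\delta$, with $k\ge1$ an integer and $0\le\delta<1$, the class $C^r$ consists of the functions with $k$ continuous derivatives, the last being $\delta$-Hölder if $\delta>0$. We allow $r=\infty$, with $1/r=0$. Lebesgue measure is written $|U|$, and weak convergence is tested against bounded continuous functions.

The *spectrum* of $\psi\in L^2(\mathbb R^d)$ is the measure $\sigma[\psi]=(2\pi)^{-d}|\hat\psi(\xi)|^2d\xi$. Its image under $\xi\mapsto\xi/M$ is written $\sigma_M[\psi]$. Plancherel's theorem gives
$$\int e^{ih\cdot\xi}\,d\sigma[\psi]=\int\psi(x+h)\overline{\psi(x)}\,dx,\tag{2.1}$$
$$\|\sigma[\psi_1]-\sigma[\psi_2]\|_{TV}\le(\|\psi_1\|_2+\|\psi_2\|_2)\,\|\psi_1-\psi_2\|_2.\tag{2.2}$$

Subtracting $u_0x$ from $S$ translates both $P_\tau$ and $Y$, so we take $u_0=0$ from now on. For $S\in C^1(\Omega)$ with $\Omega=[0,1]^d$, put
$$\phi_\tau=1_\Omega e^{iS/\tau},\qquad E=\{\nabla S=0\},\qquad m=|E|.$$
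The power spectrum is $P_\tau\,du=\sigma_{1/\tau}[\phi_\tau]$.

**Lemma 2.1** [Separation Lemma].

(a) *Let $\psi_1,\psi_2,M$ depend on $\tau$. Suppose that $\sigma_M[\psi_1]$ converges weakly to a multiple of $\delta_0$, and $\sigma_M[\psi_2]$ to a finite measure with no atom at $0$. Then $\sigma[\psi_1+\psi_2]-\sigma[\psi_1]-\sigma[\psi_2]\to0$ in total variation.*

(b) *For measurable $U\subset\Omega$, the measure $\sigma_{1/\tau}[1_U\phi_\tau]$ converges weakly to the image of $1_U\,dx$ under $\nabla S$.*

(c) *Let $f$ be bounded, Borel and positively homogeneous of degree zero. If $f$ is continuous at $\nabla S(x)$ for almost every $x\notin E$, then*
$$\int fP_\tau\,du=\int_{\Omega\setminus E}f(\nabla S)\,dx+\int f\,d\sigma[1_E\phi_\tau]+o(1).$$

Part (b) is the known weak convergence. Until Section 5 we take $d=1$.

**Lemma 2.2** [Flatness Lemma]. *Let $r<\infty$. Suppose that $S\in C^r$, or that $r$ is an integer and $S\in C^1$ is $r$ times differentiable. Then for almost every $x\in E$ we have $S(x+h)-S(x)=O(|h|^r)$ as $h\to0$.*

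Lemmas that are not proved where they are stated are proved in Appendix A.

Write $A[\psi]=\int\operatorname{sgn}\xi\,d\sigma[\psi]$ and $\beta=2\theta-1$. The definition of $\theta$ and Lemma 2.1(c) give
$$m\,\beta(\tau)=A[\phi_\tau]-\int_0^1\operatorname{sgn}s\,dx=A[1_E\phi_\tau]+o(1).\tag{2.3}$$
The function $\theta$ is bounded, and it is continuous by (2.2). Hence its limit points as $\tau\to0$ form a nonempty closed interval $\Theta(S)\subset[0,1]$.

## 3. Characteristic function formulation for the share

The truncations of $\frac2\pi\int_0^\infty\sin(h\xi)\,dh/h$ converge boundedly to $\operatorname{sgn}\xi$. With (2.1), this gives
$$A[\phi_\tau]=\frac2\pi\int_0^1\int_0^{1-x}\sin\left(\frac{S(x+h)-S(x)}\tau\right)\frac{dh}h\,dx.\tag{3.1}$$
The integral converges absolutely, because $S$ is Lipschitz.

Our examples will have the following line shapes. For $b\in[-1,1]$ put
$$z(b)=\Gamma(2-|b|)\,e^{-i\pi b/2}.$$
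Let $L_b$ be the law whose characteristic function $\Phi_b(\omega)$ equals $e^{-\omega z(b)}$ for $\omega\ge0$. For $|b|<1$ it is a Cauchy law, and the ratio of its centre to its half-width is $\tan(\pi b/2)$. For $b=\pm1$ it is $\delta_{\pm1}$. In all cases
$$L_b(\{0\})=0,\qquad\int\operatorname{sgn}\xi\,dL_b=b.\tag{3.2}$$

## 4. Classification of the limiting shares

**Theorem 4.1.** *Let $1\le r\le\infty$. A closed interval $J\subset[0,1]$, possibly a single point, equals $\Theta(S)$ for some $S\in C^r$ with $m>0$ if and only if*
$$J\cap\left[\frac12-\frac1{2r},\ \frac12+\frac1{2r}\right]\neq\emptyset .$$

We can also prescribe how the share depends on $\tau$. Call $b:[0,\infty)\to[-1,1]$ a *profile* if it is $C^1$ and $b'(t)\to0$ as $t\to\infty$.

**Theorem 4.2.** *Let $b$ be a profile and $1\le r\le\infty$. There is an $S\in C^r$ with $m>0$ and $\beta(\tau)=b(\log\frac1\tau)+o(1)$ if and only if*
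$$\limsup_{T\to\infty}\frac1T\int_0^T|b(t)|\,dt\le\frac1r.\tag{4.1}$$

In both theorems the examples can have $m$ arbitrarily close to $1$. The proofs of necessity use smoothness beyond $C^1$ only through Lemma 2.2. So thrice differentiable functions have the same possible limits as $C^3$ functions, namely the points of $[\frac13,\frac23]$.

### 4.1. Brief exposition of the result

If $E$ is one interval, then $1_E\phi_\tau$ is a constant multiple of a real function, and $\theta\to\frac12$. If $E$ consists of two intervals $E_1<E_2$, with $S$ higher by $\Delta$ on $E_2$, then
$$m\,\beta(\tau)=\frac2\pi\sin\left(\frac\Delta\tau\right)\int_{E_1}\int_{E_2}\frac{dy\,dx}{y-x}+o(1).$$
Here the share oscillates around $\frac12$. A lasting bias comes from plateaus at all scales.

The constant $1/r$ has a simple heuristic explanation. Integrate (3.1) against $d\tau/\tau$ over $\tau>\varepsilon$. A chord of the graph of $S$ then contributes the sign of its rise, with weight $dh/h$, provided that the rise exceeds $\varepsilon$. Where $s\ne0$, all chords with $h>\varepsilon$ contribute, and their total weight is $\log\frac1\varepsilon$. At a flat point only chords with $h>\varepsilon^{1/r}$ can contribute, and their weight is $\frac1r\log\frac1\varepsilon$.

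### 4.2. Relation to information dimension

For $U\subset[0,1]$ of positive measure, let $H_U(\varepsilon)$ be the Shannon entropy of $\lfloor S(X)/\varepsilon\rfloor$, with $X$ uniform on $U$.

**Lemma 4.3** [Entropy Lemma]. *For every bounded measurable real $S$ and every $\varepsilon>0$,*
$$\left|\int_0^{1/\varepsilon}A[1_Ue^{i\lambda S}]\,\frac{d\lambda}\lambda\right|\le|U|\,\big(H_U(\varepsilon)+3\big).$$
*If $U=[0,1]$ and $S$ is nondecreasing, the integral differs from $H_U(\varepsilon)$ by at most $3$.*

**Theorem 4.4.** *If $S\in C^1$ and $m>0$, then*
$$\left|\int_\varepsilon^1\beta(\tau)\frac{d\tau}\tau\right|\le H_E(\varepsilon)+o\left(\log\tfrac1\varepsilon\right).$$
*If $s\ge0$, then $\int_\varepsilon^1\beta\,d\tau/\tau=H_E(\varepsilon)+o(\log\frac1\varepsilon)$.*

*Proof.* The inequality follows from (2.3) and Lemma 4.3 with $U=E$, since the range $\lambda\le1$ contributes $O(1)$.

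Now let $s\ge0$. We may assume $m<1$. Then $A[\phi_\tau]=1-m+m\beta(\tau)$. Conditioning on whether $X\in E$ changes entropy by at most $\log2$, so
$$H_\Omega=mH_E+(1-m)H_{\Omega\setminus E}+O(1).$$
Given $X\notin E$, the variable $S(X)$ is bounded and has a density. By Rényi (1959), this implies $H_{\Omega\setminus E}(\varepsilon)\sim\log\frac1\varepsilon$. The second part of Lemma 4.3 finishes the proof. ∎

Thus if $s\geq0$ and the share converges, its limit is $(1+D)/2$, where $D=\lim H_E(\varepsilon)/\log\frac1\varepsilon$ is the information dimension of the critical values. This agrees with the quantitative Sard theorem, by which the critical values of a $C^r$ function on an interval have box dimension at most $1/r$ (Yomdin, 1983).

### 4.3. Formal proof

We prove Theorems 4.1 and 4.2 together, in three parts.

**part (i): the obstruction.**

**Lemma 4.5** [Averaging Lemma]. *Let $S\in C^r$, with $m\geq0$. Let $w_T\in C^1(\mathbb R)$ be supported in $[0,T]$, with $|w_T|\le1$ and $\|w_T'\|_\infty\to0$ as $T\to\infty$. Then*
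$$\limsup_{T\to\infty}\frac1T\int w_T(t)\left(A[\phi_{e^{-t}}]-\int_0^1\operatorname{sgn}s\,dx\right)dt\le\frac mr.\tag{4.2}$$

*Proof.* It suffices to treat finite $r$. Put $W_T(c)=\frac2\pi\int w_T(t)\sin(ce^t)\,dt$, so that $|W_T(c)|\le|c|e^T$. The function
$$\varrho(t)=\frac2\pi\int_0^{e^t}\frac{\sin y}y\,dy-1_{\{t>0\}}$$
is $O(e^{-|t|})$. For $c>0$, integration by parts gives
$$W_T(c)=w_T\left(\log\tfrac1c\right)-\int w_T'(t)\,\varrho(t+\log c)\,dt.$$
Since $W_T$ is odd, we have, uniformly in $c\ne0$,
$$W_T(c)=\operatorname{sgn}(c)\,w_T\left(\log\tfrac1{|c|}\right)+o(1).\tag{4.3}$$

Substitute $h=e^{-Tv}$ in (3.1). Let $\Delta=S(x+e^{-Tv})-S(x)$, read as $0$ when $x+e^{-Tv}>1$. The average in (4.2) becomes $\int_0^1\int_0^\infty D_T\,dv\,dx$, where
$$D_T(x,v)=W_T(\Delta)-\operatorname{sgn}(s(x))\,w_T(Tv).$$
Because $|\Delta|\le\|s\|_\infty e^{-Tv}$, we have $|D_T|\le Ce^{-v}$ for all large $T$.

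Fix $x<1$ and $v>0$. If $s(x)\ne0$, then $\Delta$ eventually has the sign of $s(x)$, and $\log(1/|\Delta|)=Tv+O(1)$. Hence $D_T\to0$, by (4.3) and $\|w_T'\|_\infty\to0$.

If $x\in E$ is as in Lemma 2.2, then $|D_T|\le1+o(1)$ and also $D_T=O(e^{T(1-rv)})$. Hence $\limsup|D_T|\le1_{\{v\le1/r\}}$. Fatou's lemma gives (4.2). ∎

Let $\chi\in C_c^1((0,1))$ with $0\le\chi\le1$, and take $w_T(t)=\pm\chi(t/T)$. Letting $\int\chi\to1$ and using (2.3), we get
$$\liminf_{\tau\to0}\beta\le\frac1r,\qquad\limsup_{\tau\to0}\beta\ge-\frac1r.$$
This is the necessity in Theorem 4.1.

For Theorem 4.2 take $w_T(t)=\chi(t/T)\,b(t)/\sqrt{b(t)^2+\delta^2}$, which is admissible because $b'\to0$. Then $w_Tb\ge\chi(t/T)(|b|-\delta)$. So the left side of (4.1) is at most $\frac1r+\delta+\int_0^1(1-\chi)$, and (4.1) follows.

**part (ii): the construction.** Fix a profile $b$ satisfying (4.1). We first choose the width $N(t)$ that the spectral line will have at $\tau=e^{-t}$. The integer $n$ below is needed only in Section 5.

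**Lemma 4.6** [Scale Lemma]. *There are a positive $C^2$ function $N_0$ and a $C^1$ function $\kappa$ with $|\kappa|\le1$ such that, for every integer $n\ge0$, the functions $N(t)=t^nN_0(t)$ and $a=N'/N$ have these properties as $t\to\infty$:*

(a) *$0<a<1$ eventually, $a-|b|\to0$, and $a\kappa-b\to0$;*

(b) *$|a'|+|\kappa'|=o(a(1-a))$;*

(c) *for every finite $r'\in[1,r]$, eventually $e^{\sqrt t}\le N(t)\le e^{t/r'-\sqrt t}$.*

Fix such an $N$, and an integer $t_0\ge2$ such that $0<a<1$ on $[t_0,\infty)$. Put $p=a(1-a)N$.

**Lemma 4.7** [Exponent Lemma]. *The function*
$$\Psi(T)=\int_{t_0}^\infty\left[1-\cos(e^{T-t})-i\kappa(t)\sin(e^{T-t})\right]p(t)\,dt$$
*satisfies $\Psi(T)/N(T)-z(b(T))\to0$ as $T\to\infty$.*

**Lemma 4.8** [Staircase Lemma]. *Let $I$ be a compact interval and $\varepsilon>0$. There is a $G\in C^r(I)$ with $|\{G'\ne0\}|<\varepsilon$ and the following property. For every measurable $U\subset\{G'=0\}$, and every sequence $\lambda=e^T\to\infty$ along which $b(T)\to b_*$,*
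$$\sigma_{N(T)}[1_Ue^{i\lambda G}]\to|U|\,L_{b_*}\quad\text{weakly}.\tag{4.4}$$

*Proof.* Let $(x_j,t_j)$ be a Poisson process on $I\times[t_0,\infty)$ with intensity $dx\,p(t)\,dt$. Give the points independent marks $y_j=\pm e^{-t_j}$, the sign having mean $\kappa(t_j)$. By Lemma 4.6(c), $\sum|y_j|<\infty$ almost surely.

Put $\ell(t)=1/(t^2N(t))$, and call $[x_j,x_j+\ell(t_j)]$ a *ramp*. Fix $g\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is real analytic on $(0,1)$. Define
$$Z(x)=\sum_{x_j\le x}y_j,\qquad G(x)=\sum_jy_j\,g\left(\frac{x-x_j}{\ell(t_j)}\right).$$
The expected total length of the ramps is at most $|I|/t_0$. For large $t_0$, the total length is therefore below $\varepsilon$ with positive probability. We show that all the other properties hold almost surely.

*Smoothness.* Let group $k$ consist of the points with $k\le t_j<k+1$, and let $G_k$ be their contribution to $G$. Their ramps have lengths between $\ell(k)/(4e)$ and $\ell(k)$.

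An interval of length $2\ell(k)$ contains on average at most $2\ell(k)N(k+1)/4\le1$ points of group $k$. It therefore contains $k$ or more with probability at most $1/k!$. Cover $I$ by $O(k^2e^k)$ such intervals, overlapping by halves. By the Borel–Cantelli lemma, for all large $k$ no point of $I$ lies in $k$ ramps of group $k$.

For these $k$ we have $\|G_k^{(l)}\|_\infty\le C_l\,ke^{-k}\ell(k)^{-l}$ for each integer $l\ge1$. Also $G_k$ vanishes at the left end of $I$. Interpolating between consecutive integers and using Lemma 4.6(c), we obtain, for each finite $r'\in[1,r]$ and all large $k$,
$$\|G_k\|_{C^{r'}}\le Cke^{-k}\ell(k)^{-r'}\le Ck^{2r'+1}e^{-r'\sqrt k}.$$
This is summable. So $G\in C^r$, and the series may be differentiated term by term.

*The critical set.* Off the ramps, $G'=0$ and $G=Z$. For fixed $x$, the number of ramps containing $x$ is Poisson with finite mean. Given that this number equals $l\ge1$, the value $G'(x)$ is a sum of $l$ independent variables. These have no atoms, because $g'$ is analytic and nonconstant on $(0,1)$. Hence $G'(x)\ne0$ almost surely. By Fubini's theorem, $\{G'=0\}$ agrees with the complement of the ramps up to a null set.

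It now suffices to prove (4.4) with $Z$ in place of $G$, for all measurable $U\subset I$.

*The spectrum.* First let $U\subset I$ be a finite union of intervals with rational ends. Fix $\omega>0$, put $h=\omega/N(T)$, and let
$$R=\int1_U(x)1_U(x+h)\,e^{i\lambda(Z(x+h)-Z(x))}dx.$$
By (2.1), $R$ is the characteristic function of $\sigma_{N(T)}[1_Ue^{i\lambda Z}]$ at $\omega$. The exponential formula for Poisson processes and Lemma 4.7 give
$$\mathbb ER=|U\cap(U-h)|\,e^{-h\Psi(T)}=|U|\,\Phi_{b(T)}(\omega)+o(1).$$

Split $R$ into integrals over the blocks $[lh,(l+1)h)$. There are $O(1/h)$ terms, each of modulus at most $h$. The terms with even $l$ are independent, and so are those with odd $l$. Hoeffding's inequality gives, for $\delta>0$ and large $T$,
$$\Pr(|R-\mathbb ER|>\delta)\le8\exp(-c\delta^2/h)\le8\exp\left(-c\delta^2e^{\sqrt T}/\omega\right).$$
This is summable along $\lambda_k=e^{T_k}=\sqrt k$. So $R-\mathbb ER\to0$ almost surely along that sequence.

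By Fubini's theorem, almost surely this convergence holds for all our countably many $U$ and almost every $\omega>0$. Negative $\omega$ follow by conjugation. The measures in (4.4) all have mass $|U|$, so almost everywhere convergence of their characteristic functions implies weak convergence. This proves (4.4) for these $U$, along subsequences of $(\lambda_k)$.

By (2.2), the conclusion extends to every measurable $U$, including sets that depend on the sample. Finally, let $\lambda_k\le\lambda\le\lambda_{k+1}$. Then
$$\|e^{i\lambda Z}-e^{i\lambda_kZ}\|_\infty\le(\lambda_{k+1}-\lambda_k)\sum|y_j|\to0,$$
while $N(T)/N(T_k)\to1$ and $b(T)-b(T_k)\to0$. Another use of (2.2) covers all sequences $\lambda\to\infty$. ∎

Take $I=[0,1]$, $S=G$ and $U=E$. By (2.3), (3.2) and (4.4), $\beta(e^{-T})\to b_*$ along every sequence on which $b(T)\to b_*$. Hence $\beta(e^{-T})-b(T)\to0$, which completes the proof of Theorem 4.2.

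**part (iii): prescribing the limit set.** Let $J$ satisfy the condition of Theorem 4.1, and choose $b_0\in2J-1$ with $|b_0|\le1/r$. Choose a smooth $\zeta$ on $\mathbb R$, with range exactly $2J-1$, that equals $b_0$ outside $(0,1)$. Put $b(t)=\zeta((t-2^k)/k)$ on $[2^k,2^k+k]$ for $k\ge1$, and $b=b_0$ elsewhere.

This is a profile whose set of limit points is $2J-1$, and the averages of $|b|$ tend to $|b_0|$. Theorem 4.2 gives an $S\in C^r$ with $\Theta(S)=J$. ∎

## 5. Orientation histograms in higher dimensions

Histograms of gradient orientations are a main motivation for the wave function method (Gurumoorthy, Rangarajan and Corring, 2012). On $E$ the gradient has no orientation, but the power spectrum still assigns one.

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $O[\psi]$ be the image of $\sigma[\psi]$ under $\xi\mapsto\xi/|\xi|$. We say that $S$ has *flat law* $\nu$ if $m>0$ and $O[1_E\phi_\tau]\to m\nu$ weakly as $\tau\to0$. By Lemma 2.1(c), this means that the orientation histogram of $P_\tau$ converges to the true histogram on $\Omega\setminus E$ plus $m\nu$.

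**Theorem 5.1.** *Let $1\le r\le\infty$.*

(a) *If $S\in C^r$ has flat law $\nu$, then $\left|\int\operatorname{sgn}(\mathbf n\cdot v)\,d\nu(v)\right|\le1/r$ for almost every unit vector $\mathbf n$.*

(b) *Let $\gamma$ be any probability measure on the sphere, and $\check\gamma$ its image under $v\mapsto-v$. Some $S\in C^r$ has flat law $\frac12(1+\frac1r)\gamma+\frac12(1-\frac1r)\check\gamma$.*

*In particular, the flat laws of $C^\infty$ functions are exactly the centrally symmetric probability measures, and every probability measure is the flat law of a $C^1$ function.*

*Proof of (a).* For almost every $\mathbf n$ we have $\nu(\mathbf n^\perp)=0$, and $\mathbf n\cdot\nabla S\ne0$ almost everywhere off $E$. With $f(\xi)=\operatorname{sgn}(\mathbf n\cdot\xi)$, Lemma 2.1(c) gives
$$\int fP_\tau\,du-\int_\Omega f(\nabla S)\,dx\to m\int f\,d\nu.$$
Apply Plancherel's theorem in $\mathbf n^\perp$. The left side becomes the integral, over the chords of $\Omega$ parallel to $\mathbf n$, of the bracket in (4.2) formed on each chord. These brackets are uniformly bounded, and Lemma 4.5 holds on any interval by rescaling. Using it with $w_T=\pm\chi(t/T)$, followed by Fatou's lemma, gives $m|\int f\,d\nu|\int\chi\le m/r$. Now let $\int\chi\to1$.

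For $r=\infty$ the transform in (a) vanishes almost everywhere. This transform is injective on odd measures (Rubin, 1999), so $\nu=\check\nu$.

*Proof of (b).* We rewrite the orientation on one small cube at a time.

*Directions.* List the dyadic cubes of $\Omega$ as $Q_1,Q_2,\dots$, generation by generation. Let $v_1,v_2,\dots$ be independent samples from $\gamma$. Let $V_n(x)=v_j$ for the largest $j\le n$ with $x\in Q_j$.

For continuous $f$ and a dyadic cube $Q$, the integral $\int_Qf(V_n)$ is a sum of independent terms with weights $O(1/n)$ and total weight $|Q|$. By Hoeffding's inequality and the Borel–Cantelli lemma, we can fix the $v_j$ so that
$$\int_Uf(V_n)\,dx\to|U|\int f\,d\gamma\tag{5.1}$$
for all dyadic cubes $U$ and a countable dense set of $f$. By approximation, (5.1) then holds for all measurable $U$ and continuous $f$.

*Induction.* Start with $S_0=0$ and $\Lambda_0=1$. At stage $n$, choose a smooth $\chi_n:\Omega\to[0,1]$ supported in the interior of $Q_n$. We require that $\chi_n=1$ on all but measure $4^{-n}$ of $Q_n$, and that $\nabla\chi_n\ne0$ where $0<\chi_n<1$.

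Apply Lemma 4.8 on $[-d,d]$, with $b\equiv1/r$ and $N_n(t)=t^nN_0(t)$. For small $\varepsilon$ it gives a $G_n$ such that $G_n'(v_n\cdot x)=0$ on all but measure $4^{-n}$ of $\Omega$. Put
$$B_n(x)=\chi_n(x)\big(G_n(v_n\cdot x)+c_n'\big),\qquad S_n=S_{n-1}+c_nB_n.$$
Choose $c_n'$ so that $\nabla B_n\ne0$ almost everywhere on $\{0<\chi_n<1\}$. Then choose $c_n>0$ so that $\nabla S_n\ne0$ almost everywhere on $\{\nabla B_n\ne0\}$. Each requirement excludes only countably many values, since different values fail on disjoint sets. We may therefore also require
$$\Lambda_{n-1}\,c_n\|B_n\|_{C^{\min(r,n)}}\le2^{-n}.\tag{5.2}$$

Up to null sets, the critical set of $S_n$ is $E_n=\bigcap_{j\le n}\{\nabla B_j=0\}$, and on it each $\chi_j$ with $j\le n$ equals $0$ or $1$. Let $U_j\subset E_n$ be the set where $j$ is the last such index with $\chi_j=1$. Put $E_n'=\bigcup_{j\le n}U_j$.

*The limit at stage $n$.* Put $M_j=N_j(\log(c_j\lambda))$. For $k<j$ we have $M_k=o(M_j)$ as $\lambda\to\infty$. By (2.1) and (4.4), for every real $\omega$,
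$$e^{i\lambda c_k(G_k(y+\omega/M_k)-G_k(y))}\to\Phi_{1/r}(\omega)$$
in the weak-$*$ topology of $L^\infty(\{G_k'=0\})$. Let $U\subset E_n\cap\{\chi_k=1\}$, and test against the image of $1_U\,dx$ under $x\mapsto v_k\cdot x$. This shows that the characteristic function of $\sigma_{M_k}[1_Ue^{i\lambda c_kB_k}]$ tends to $|U|\,\Phi_{1/r}(v_k\cdot\omega)$ at each $\omega\in\mathbb R^d$.

Now $1_{U_j}e^{i\lambda S_n}=\prod_{k\le j}\psi_k$, where $\psi_k=1_{U_j}e^{i\lambda c_kB_k}$. Each $\psi_k$ is a function of the kind just treated plus a fixed indicator, so $\sigma_{M_k}[\psi_k]$ is tight. For $k<j$ it follows that $\|\psi_k(\cdot+\omega/M_j)-\psi_k\|_2\to0$. These factors therefore drop out of (2.1).

Hence $\sigma_{M_j}[1_{U_j}e^{i\lambda S_n}]$ converges to $|U_j|L_{1/r}$, placed on the line $\mathbb Rv_j$. Applying Lemma 2.1(a) repeatedly, and then (3.2), we get
$$O[1_{E_n'}e^{i\lambda S_n}]\to\nu_n:=\sum_{j\le n}|U_j|\left(\tfrac12(1+\tfrac1r)\delta_{v_j}+\tfrac12(1-\tfrac1r)\delta_{-v_j}\right).$$
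Choose $\Lambda_n\ge\Lambda_{n-1}+1$ so that, for $\lambda\ge\Lambda_n$, the two sides are within $1/n$ in the bounded Lipschitz metric. This completes stage $n$.

*Conclusion.* By (5.2), $S=\lim S_n$ belongs to $C^r$. Since $|\{\nabla B_n\ne0\}|\le2\cdot4^{-n}$, almost every point lies in only finitely many of these sets. Hence $E=\bigcap E_n$ up to a null set, and $m\ge\frac13$.

Outside a set whose measure tends to $0$, each $x\in E_n$ lies in $U_j$ for the index $j$ that defines $V_n(x)$. So $1_{E_n'}\to1_E$ in $L^2$. By (5.1), $\nu_n$ converges to $m$ times the law in (b).

Finally, let $\Lambda_n\le\lambda\le\Lambda_{n+1}$. Then $\lambda\|S-S_{n+1}\|_\infty\le2^{-n}$ by (5.2), and $S_{n+1}=S_n$ off $Q_{n+1}$. Therefore $\|1_Ee^{i\lambda S}-1_{E_n'}e^{i\lambda S_n}\|_2\to0$, uniformly in such $\lambda$. Inequality (2.2) finishes the proof. ∎

## 6. Discussion

Formula (1.1) cannot be extended to atoms by any fixed rule for dividing them, even among functions for which the limit exists, as long as only finitely many derivatives are assumed. Smoothness of order $r$ confines the limiting error of the midpoint rule to $m/(2r)$, and that error is attained. For $C^\infty$ functions the midpoint rule is correct whenever a limit exists, although the share may also sweep through all of $[0,1]$.

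In one dimension the classification is complete. In higher dimensions it is complete for $r=1$ and $r=\infty$. For $1<r<\infty$ the constant in Theorem 5.1(a) is sharp, but we have not determined the full set of flat laws. We have also not treated curved bin boundaries that carry mass, such as the unit sphere when $S$ is a distance function.

## Appendix A. Proof of Lemmas

*1. Proof of Separation Lemma*

(a) The total variation is at most $2(2\pi)^{-d}\int|\hat\psi_1\hat\psi_2|$. Apply the Cauchy–Schwarz inequality separately on $\{|\xi|>\delta M\}$ and on $\{|\xi|\le\delta M\}$. On the first set the mass of $\sigma[\psi_1]$ tends to $0$. On the second, the upper limit of the mass of $\sigma[\psi_2]$ tends to $0$ with $\delta$.

(b) By (2.1), the characteristic function is
$$\int1_U(x)1_U(x+\tau\omega)\,e^{i(S(x+\tau\omega)-S(x))/\tau}dx.$$
It tends to $\int_Ue^{i\omega\cdot\nabla S}dx$, and Lévy's continuity theorem applies.

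(c) Use (b) for $U=E$ and for $U=\Omega\setminus E$, and then (a). The second limit measure gives no mass to the discontinuities of $f$. ∎

*2. Proof of Flatness Lemma*

The closed set $E$ is the union of a countable set and a perfect set $K$. If a differentiable function vanishes on $K$, so does its derivative. Hence $S',\dots,S^{(\lfloor r\rfloor)}$ all vanish on $K$. Taylor's formula gives the claim at each point of $K$. ∎

*3. Proof of Entropy Lemma*

Let $\mathcal Hf(y)=\mathrm{p.v.}\int f(x)\,dx/(y-x)$, so that $A[\psi]=\frac i\pi\langle\mathcal H\psi,\psi\rangle$. Put $\varphi(x)=x\log x$. We first show that, for disjoint measurable $B,F\subset[0,1]$,
$$\left|\int_F\mathcal H1_B\right|\le\int_0^{|F|}\log\left(1+\frac{|B|}y\right)dy=\varphi(|B|+|F|)-\varphi(|B|)-\varphi(|F|).\tag{A.1}$$
The level set computation behind this is classical (Stein and Weiss, 1959; Colzani, Laeng and Monzón, 2010).

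By $L^2$ continuity, we may take $B$ to be a finite union of intervals $(l_k,r_k)$ with disjoint closures. Off $B$ we have $\mathcal H1_B(y)=\log\prod\frac{y-l_k}{y-r_k}$, which decreases on each complementary interval. For $v>0$, it exceeds $v$ exactly on the intervals $(r_k,z_k)$, where the $z_k$ are the roots of
$$e^v\prod(y-r_k)=\prod(y-l_k).$$
The formula for the sum of the roots gives $\sum(z_k-r_k)=|B|/(e^v-1)$. So the positive part of $\mathcal H1_B$ off $B$ has decreasing rearrangement $\log(1+|B|/y)$. By reflection the same holds for the negative part, and (A.1) follows. If $B$ and $F$ are adjacent intervals, with $B$ on the left, then $\int_F\mathcal H1_B$ equals the right side.

Now replace $S$ by $\varepsilon\lfloor S/\varepsilon\rfloor$. By (2.2), this changes the integral in the lemma by at most $2|U|$. Let $U_k=U\cap\{\lfloor S/\varepsilon\rfloor=k\}$ and $c_{jk}=\int_{U_k}\mathcal H1_{U_j}=-c_{kj}$. With $v=\lambda\varepsilon$, the integral becomes $\int_0^1\tilde A(v)\,dv/v$, where
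$$\tilde A(v)=\frac2\pi\sum_{j<k}c_{jk}\sin((k-j)v),\qquad|\tilde A|\le|U|.$$
For integers $l\ge1$ we have $\int_0^\pi\sin(lv)\cot\frac v2\,dv=\pi$. Therefore $\int_0^\pi\tilde A(v)\frac12\cot\frac v2\,dv=\sum_{j<k}c_{jk}$. Moreover,
$$\int_0^\pi\left|\tfrac1v1_{\{v<1\}}-\tfrac12\cot\tfrac v2\right|dv=-\log\left(2\sin^2\tfrac12\right)<1.$$
So the integral in the lemma is within $3|U|$ of $\sum_{j<k}c_{jk}$.

Apply (A.1) with $B=\bigcup_{j<k}U_j$ and $F=U_k$, and sum over $k$. The right sides telescope to $\varphi(|U|)-\sum\varphi(|U_k|)=|U|H_U(\varepsilon)$. If $U=[0,1]$ and $S$ is nondecreasing, the $U_k$ are consecutive intervals, and each use of (A.1) is an equality. ∎

*4. Proof of Scale Lemma*

Choose a nonincreasing $C^1$ function $\eta\to0$, with $\eta(0)=\frac12$ and $|\eta'|\le\eta/(8(1+t))$, such that for large $t$
$$|b'(t)|\le\eta(t)^5,\qquad\frac1t\int_0^t|b|\le\frac1r+\eta(t)^2.$$
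Such a function is obtained by letting $\eta$ halve over each of a sequence of sufficiently long intervals. Since $\eta(t)(1+t)^{1/8}$ is nondecreasing,
$$\eta(t)\ge\tfrac12(1+t)^{-1/8},\qquad\int_0^t\eta^2\le\tfrac43(1+t)\,\eta(t)^2.$$

Put $q=\sqrt{b^2+\eta^4}$, $\kappa=b/q$, and $N_0(t)=\exp\int_0^t(1-\eta)q$. Then $a=(1-\eta)q+n/t$. For large $t$ we have $a\ge\eta^2/2$ and $1-a\ge\eta/4$, and (a) follows.

These bounds also give $a(1-a)\ge\eta^2/4$. On the other hand,
$$|a'|+|\kappa'|=O\big(\eta^{-2}(|b'|+|\eta'|)+t^{-2}\big)=o(\eta^2),$$
which proves (b).

For (c), use $\eta^2\le q\le|b|+\eta^2$ and the monotonicity of $\eta$:
$$\tfrac12t\,\eta(t)^2\le\log N(t)\le(1-\eta(t))\frac t{r'}+O\big(t\,\eta(t)^2\big).$$
Since $\eta\to0$ and $t\,\eta(t)^2\ge ct^{3/4}$, both inequalities in (c) follow. ∎

*5. Proof of Exponent Lemma*

Since $p\le N'$ and $e^{-t}p\le-(e^{-t}N)'$, we have $\int_{t_0}^tp\le N(t)$ and $\int_t^\infty e^{-v}p(v)\,dv\le e^{-t}N(t)$. By Lemma 4.6(b),
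$$((1-a)N)'=(1+o(1))\,p,\qquad-(a\kappa e^{-t}N)'=(\kappa+o(1))\,e^{-t}p.$$
Also $N\to\infty$ and $e^{-t}N\to0$. Integrating, we obtain
$$\int_{t_0}^tp=(1-a(t)+o(1))N(t),\qquad\int_t^\infty\kappa(v)e^{-v}p(v)\,dv=(b(t)+o(1))e^{-t}N(t).\tag{A.2}$$

It suffices to consider sequences $T\to\infty$ along which $b(T)\to b_*$ and $\kappa(T)\to\kappa_*$. Put $a_*=|b_*|$, so that $a_*\kappa_*=b_*$. Locally uniformly in $v$,
$$a(T+v)\to a_*,\qquad\kappa(T+v)\to\kappa_*,\qquad N(T+v)/N(T)\to e^{a_*v}.$$
Fix $K>0$, write $y=e^{T-t}$, and split $\Psi(T)/N(T)$ at $t=T\pm K$.

On $t<T-K$, the constant term contributes $(1-a_*)e^{-a_*K}+o(1)$, by (A.2). The cosine and sine terms contribute $O(e^{-K})$ after one integration by parts, because $p$, $p'$ and $(\kappa p)'$ are $O(N)$.

On $t>T+K$, the bracket is $-i\kappa y+O(e^{-K}y)$. By (A.2), this range contributes $-ib_*e^{-(1-a_*)K}+O(e^{-K})+o(1)$.

Adding the middle range, we find that up to $O(e^{-K})+o(1)$ the ratio $\Psi(T)/N(T)$ equals
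$$(1-a_*)e^{-a_*K}-ib_*e^{-(1-a_*)K}+a_*(1-a_*)\int_{e^{-K}}^{e^K}\frac{1-\cos y-i\kappa_*\sin y}{y^{1+a_*}}\,dy.$$
Let $K\to\infty$. If $a_*=0$, the limit is $1=z(0)$. If $a_*=1$, it is $-ib_*=z(b_*)$. Otherwise $\kappa_*=\operatorname{sgn}b_*$, and the limit is again $z(b_*)$, by the identity
$$\int_0^\infty(1-e^{\pm iy})\,y^{-1-a}\,dy=\frac{\Gamma(1-a)}a\,e^{\mp i\pi a/2}\qquad(0<a<1).$$
∎
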